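# The complexity of approximating minimum rank: a threshold at factor 2 for zero–nonzero patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of approximating, within any constant factor, the minimum rank of a real matrix with a given $N\times N$ zero–nonzero pattern. For factors below $2$ the problem is complete for the existential theory of the reals. For all factors from $2$ up to a fixed power of $N$ it is equivalent to Hilbert's Nullstellensatz, which lies in $\mathsf{AM}$ under the generalized Riemann hypothesis. The hardness reductions are randomized. The same classification holds for the minimum rank of a graph.

Both hardness results also hold for sign patterns with zeros. For sign patterns without zeros we obtain a smaller gap by a deterministic reduction: for each fixed $k$, distinguishing minimum rank at most $3k$ from at least $4k$ is $\exists\mathbb R$-complete. Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, these results answer two questions of Bhangale and Kopparty.

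## 1 Introduction

This paper asks how well one can approximate the minimum rank of a matrix with a prescribed pattern. Computing it exactly is as hard as solving polynomial equations over $\mathbb R$. For zero–nonzero patterns, we show that this remains true for every approximation factor below $2$. At factor $2$ the problem becomes equivalent to solving polynomial equations over $\mathbb C$, and it stays so up to a polynomial factor. The main tool is a randomized reduction that simulates arbitrary linear constraints on a matrix by a pattern, while nearly preserving ratios of ranks.

We first fix notation. A *sign pattern matrix* has entries in $\{+,-\}$, and a *generalized* sign pattern matrix has entries in $\{+,-,0\}$. For such a matrix $S$, let $\mathsf{minrank}(S)$ be the least rank of a real matrix with these signs. For a field $\mathbb F\subseteq\mathbb C$, the *support rank* $\mathsf{suprank}_{\mathbb F}(S)$ is the least rank of a matrix over $\mathbb F$ whose zero entries are exactly those of $S$. Thus $\mathsf{suprank}_{\mathbb R}(S)\le\mathsf{minrank}(S)$. The *minimum rank* $\mathsf{mr}(G)$ of a graph is the least rank of a real symmetric matrix whose nonzero off-diagonal entries are exactly the edges of $G$.

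These parameters are central in combinatorial matrix theory [FH]. Support rank also characterizes nondeterministic quantum communication [dW], and its tensor version is used in fast matrix multiplication [CU]. The following earlier results are closest to ours.

1. Basri et al. [BFGJK] and Bhangale and Kopparty [BK] proved that deciding $\mathsf{minrank}(S)\le3$ is hard, using pseudoline stretchability [Mn, Sho]. The latter noted that their method also applies to support rank. This gives a gap of $4/3$, the largest published gap we know for these parameters. They asked whether an additive $O(1)$ approximation is possible for sign pattern matrices, and whether a constant-factor approximation is possible for generalized ones.

2. The class $\exists\mathbb R$ consists of the problems that reduce to real solvability of integer polynomial equations; see [SCM]. Complex solvability is called Hilbert's Nullstellensatz, or $\mathsf{HN}$. It is $\mathsf{NP}$-hard, and Koiran [Koi] placed it in $\mathsf{AM}$ under the generalized Riemann hypothesis (GRH). No such bound is known for $\exists\mathbb R$.

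3. The minimum rank of a pattern depends on the field [BFHRS, KR].

4. Buss, Frandsen and Shallit [BFS] studied rank minimization for matrices of variables and constants. A pattern is much more restricted: each variable occurs once, the only constant is $0$, and every entry must be declared zero or nonzero.

5. Hardness of approximation is known for positive semidefinite and bounded matrix completion [HMRW, CH], and for rank minimization in a subspace over a finite field [GRT]. These problems allow prescribed values or linear constraints.

6. Alon, Moran and Yehudayoff [AMY] gave an $O(N/\log N)$-factor approximation algorithm for sign pattern matrices.

### 1.1 Results

To *$\alpha$-approximate* a parameter $\mu$ means to distinguish $\mu\le r$ from $\mu>\alpha r$, where $r$ is part of the input. We write $N$ for the larger dimension of the pattern, or for the number of vertices of the graph. Our randomized reductions are polynomial-time many-one reductions. They always preserve yes-instances, and they preserve no-instances with probability at least $9/10$.

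**Theorem 1.1.** *There is a constant $c>0$ such that the following holds for both $\mathsf{suprank}_{\mathbb R}$ and $\mathsf{mr}$.*

1. *For every constant $1\le\alpha<2$, $\alpha$-approximation is $\exists\mathbb R$-complete under randomized reductions.*
2. *For $2\le\alpha\le2N^c$, $\alpha$-approximation is equivalent to $\mathsf{HN}$ under randomized reductions.*

So, assuming GRH, the constant $2$ in part 1 is optimal unless $\exists\mathbb R\subseteq\mathsf{AM}$. The hardness statements also hold when signs are prescribed.

**Theorem 1.2.** *Under randomized reductions, $\alpha$-approximating $\mathsf{minrank}$ of a generalized sign pattern matrix is $\exists\mathbb R$-complete for every constant $1\le\alpha<2$, and is $\mathsf{HN}$-hard for $\alpha=2N^c$.*

Both theorems come from one reduction. An *affine space* $\mathcal A$ will mean a consistent system of linear equations, with integer coefficients, in the entries of an $n\times n$ matrix. Let $\rho_{\mathbb F}(\mathcal A)$ be the least rank of a solution over $\mathbb F$.

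**Theorem 1.3.** *A randomized polynomial-time algorithm, given an affine space $\mathcal A$, outputs a generalized sign pattern matrix $S$ and a positive integer $d$ with the following property. With probability at least $9/10$, simultaneously for all fields $\mathbb F\subseteq\mathbb C$,*
$$(\rho_{\mathbb F}(\mathcal A)-1)\,d<\mathsf{suprank}_{\mathbb F}(S)\le(\rho_{\mathbb F}(\mathcal A)+6)\,d .$$
*The upper bound always holds, and so does $\mathsf{minrank}(S)\le(\rho_{\mathbb R}(\mathcal A)+6)d$.*

Our last theorem concerns patterns without zeros.

**Theorem 1.4.** *For every fixed $k\ge1$, it is $\exists\mathbb R$-complete under deterministic reductions to distinguish sign pattern matrices with $\mathsf{minrank}\le3k$ from those with $\mathsf{minrank}\ge4k$.*

Two remarks:

1. The same proofs apply over other fields. Approximating $\mathsf{suprank}_{\mathbb C}$ within $N^c$ is as hard as computing it. Approximating $\mathsf{suprank}_{\mathbb Q}$ within a constant below $2$ is as hard as deciding rational solvability of polynomial equations. These reductions are again randomized.

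2. The upper bound at factor $2$ is proved only when signs are not prescribed. For sign patterns without zeros, our gap does not exceed $4/3$.

### 1.2 Proof outline

Theorem 1.3 is proved in three steps.

First, we replace rank minimization by the problem of choosing one vector from each of several subspaces so that their span is small. This uses Amitsur's lemma on locally linearly dependent operators [Ami, BS].

Second, we express membership in each subspace by a table recording the signs of sums $f_1(t_1)+f_2(t_2)+f_3(t_3)$. The reduction must fill in the whole table without knowing a solution. To make this possible we split each intermediate value into shares, as in private circuits [ISW].

The third step is the main one. We take three groups of $d$ positions. A row assigns a symbol to each position. A column picks a table and one position from each group, and looks up the three symbols it sees. This resembles a pattern matrix [She], but our analysis is exact linear algebra and loses no constant factor. In a low-rank realization, most steps in a long increasing chain of subspaces add few dimensions. We use this to find three positions whose symbols can be changed independently, by adding vectors to a single row. This recovers the functions $f_1,f_2,f_3$.

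For the polynomial gap we also need affine spaces that distinguish rank $1$ from large rank. We use moment matrices and flat extensions, as in [GRT], but over a rational function field. Taking moments over such a field is an idea from recent hardness proofs for lattice problems. To our knowledge it first appeared in OpenAI's 2026 reduction for the closest vector problem; see also [HS].

Theorem 1.4 has a separate, short proof. It uses convex combinations to create zeros, as in the rank-two algorithm of [BK].

## 2 Hardness results

### 2.1 Preliminaries

The letter $\mathbb F$ always denotes a subfield of $\mathbb C$, so $\mathbb F$ is infinite. Integers called $K$ are positive and given in unary.

**Lemma 2.1 (Sampling).** *Let $M_1,\dots,M_E$ be matrices with at most $b$ rows and columns, whose entries are linear forms in $z\in\mathbb C^p$. Let $\Omega$ be a finite set, and let $\Omega_z\subseteq\Omega$ depend only on the ranks of $M_1(z),\dots,M_E(z)$. Then $O(\delta^{-1}p(b+\log E))$ independent uniform samples suffice to meet every $\Omega_z$ of density at least $\delta$, with probability at least $19/20$.*

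**Proof.** A list of $h$ polynomials of degree at most $b$ in $p$ variables has at most $(hb+1)^p$ zero patterns [RBG]. The ranks are determined by the zero pattern of at most $4^bE$ minors. So there are at most $(4^bEb+1)^p$ different sets $\Omega_z$, and a union bound applies. ∎

We will use the flat extension theorem, which holds over every field.

**Theorem 2.2 ([LM]).** *Let $\Lambda$ be a linear functional on the polynomials of degree at most $2k+2$ in finitely many variables $z$. Put $H_i=(\Lambda(z^{\alpha+\beta}))_{|\alpha|,|\beta|\le i}$. If $H_k$ and $H_{k+1}$ both have rank $r$, then $\Lambda$ extends to the whole polynomial ring so that the ideal $\{f:\Lambda(ff')=0\text{ for all }f'\}$ has codimension $r$.*

The two intermediate problems are defined as follows.

**Definition (Selection).** Let $U_1,\dots,U_J$ be subspaces of $\mathbb C^\nu$ given by integer equations. A *selection* over $\mathbb F$ is a list of vectors $x^{(j)}\in U_j\cap\mathbb F^\nu$, each with nonzero first coordinate. Its *dimension* is the dimension of their span. It is *normalized* if all first coordinates are $1$.

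**Definition (Tables and models).** A *table system* consists of maps $\sigma_1,\dots,\sigma_J:T_1\times T_2\times T_3\to\{+,-,0\}$ on finite alphabets, and a *target* $t^*$ with $\sigma_j(t^*)\ne0$ for all $j$. Given matrices $f_s\in\mathbb F^{J\times T_s}$, put
$$\Phi_j(t)=f_1(j,t_1)+f_2(j,t_2)+f_3(j,t_3).$$

- They form a *weak model* if, for all $j$, we have $\Phi_j(t^*)\neq0$, and $\Phi_j(t)=0$ whenever $\sigma_j(t)=0$.
- They form a *faithful model* if each $\Phi_j$ has the same zeros as $\sigma_j$ and, when $\mathbb F\subseteq\mathbb R$, the same signs.

### 2.2 Proof of Theorem 1.3

**Lemma 2.3.** *A randomized polynomial-time algorithm, given $\mathcal A$, outputs subspaces $U_1,\dots,U_J$ such that:*

*(a) Over every $\mathbb F$ there is a normalized selection of dimension at most $\rho_{\mathbb F}(\mathcal A)+1$.*

*(b) With probability at least $19/20$, every selection over every $\mathbb F$ has dimension at least $\rho_{\mathbb F}(\mathcal A)+1$.*

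**Proof.** Homogenize the equations of $\mathcal A$ with a new variable $h$. Draw $a_1,\dots,a_J$ uniformly from $\{1,\dots,2n\}^n$. Let $U_j$ consist of the triples $(h,X,v)$ such that $(h,X)$ satisfies the homogenized equations and $v=Xa_j$. If $X$ is a solution of least rank, the vectors $(1,X,Xa_j)$ prove (a).

For a subspace $V\subseteq\mathbb C^\nu$ and a vector $a\in\mathbb C^n$, define $P_a:V\to\mathbb C^n$ by $P_a(h,X,v)=Xa-v$. Call $a$ *generic for $V$* if it maximizes the rank of $P_a$. Minors of $P_a$ have degree at most $n$ in $a$, so at least half the grid is generic by the Schwartz–Zippel lemma.

Parametrize $V$ as the column space of a $\nu\times\nu$ matrix. By Lemma 2.1 we can take $J$ polynomial so that, with probability at least $19/20$, every $V$ has a generic $a_j$.

Now let $V$ be the complex span of a selection. Let $a=a_j$ be generic for $V$, and write $x^{(j)}=(h,X,Xa)$. This is a nonzero vector in $\ker P_a$, so $r:=\operatorname{rank}P_a\le\dim V-1$.

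We claim that $Xb\in\operatorname{im}P_a$ for all $b$. Suppose not, and choose $v_1,\dots,v_r\in V$ with independent images under $P_a$. For small $\lambda\neq0$, the vectors $P_{a+\lambda b}v_i$ and $P_{a+\lambda b}x^{(j)}=\lambda Xb$ are then independent. This contradicts genericity.

Hence $X/h$ is a solution of $\mathcal A$ over $\mathbb F$ of rank at most $\dim V-1$. ∎

In the next two lemmas, $\gamma=1/(4K+4)$.

**Lemma 2.4.** *Given $U_1,\dots,U_J$ and $K$, one can compute in polynomial time a table system whose three alphabets have a common size $q$, such that over every $\mathbb F$:*

*(a) A normalized selection of dimension $r$ gives a faithful model whose matrices have ranks at most $r+1$, $2$ and $2$.*

*(b) If some weak model has $f_1$ of rank at most $\kappa$ on a set of at least $\gamma q$ symbols, then there is a selection of dimension at most $\kappa+1$.*

**Proof.**

**Step 1: Circuits.** Put $Q=(\nu+2)/\gamma$. Add a free variable $x_0$ to $x=(x_1,\dots,x_\nu)$, and define
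$$y_0=x_1,\qquad y_\tau=\sum_{k=0}^{\nu}x_k\tau^{k+1}\quad(1\le\tau\le Q).$$
Any $\nu+1$ of the forms $y_1,\dots,y_Q$ determine $(x_0,x)$ linearly.

For each $j$ we build a *circuit*: a set of variables called *wires*, with equations $p+p'+p''=0$ on three distinct wires. Its solutions correspond to the pairs $(x_0,x)$ with $x\in U_j$. Each wire carries an integer linear form in $(x_0,x)$, the inputs themselves are wires, and some wire $p_\tau$ carries $-y_\tau$.

Such a circuit of polynomial size exists. Four wires whose four triple sums vanish must all be zero. Using zero wires, we can negate, copy and add wires, and force a wire to vanish. Repeated doubling gives integer multiples.

**Step 2: Symbols.** Give each wire $p$ three symbols $p^1,p^2,p^3$, called its *shares*. For each equation $p+p'+p''=0$, make a directed cycle on nine new nodes, with edges labelled in order
$$p^1,\ p'^1,\ p''^1,\ p^2,\ p'^2,\ p''^2,\ p^3,\ p'^3,\ p''^3 .$$
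For each circuit and each $0\le\tau\le Q$, make a directed cycle on four new nodes, with labels $y_\tau,p_\tau^1,p_\tau^2,p_\tau^3$.

The shares and nodes coming from circuit $j$ *belong* to $j$. The symbols $y_0,\dots,y_Q$, and one further symbol $o$, are *common* to all circuits. Let $T_1$ consist of the shares and the common symbols. Let $T_2=T_3$ be the set of nodes.

**Step 3: The intended model.** Take a normalized selection and a rational $\varepsilon>0$. Evaluate circuit $j$ at $(1,\varepsilon x^{(j)})$. We assign values using fresh parameters, to be fixed later.

Give two shares of each wire fresh parameters as values. Give the third share the value that makes the three sum to the wire's value. The labels on each cycle now sum to zero. Give one node of each cycle a fresh parameter as its value, and give values to the other nodes by the rule head = tail + label.

For a share or node $t$ belonging to $j'$, take another fresh parameter $\theta_t$ and put
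$$f(j,t)=\operatorname{value}(t)+(j-j')\theta_t .$$
Put $f(j,o)=0$ and $f(j,y_\tau)=y_\tau(1,\varepsilon x^{(j)})$. The model is
$$\Phi_j(t,\alpha,\beta)=f(j,t)+f(j,\alpha)-f(j,\beta).$$

For a share or node $t$, the function $f(\cdot,t)$ is affine in $j$. For a common symbol, it is a combination of the coordinates of $x^{(j)}$, the first of which is the constant $1$. This gives the rank bounds in (a).

Each $\Phi_j(t,\alpha,\beta)$ is an integer linear form $\Theta$ in the parameters, plus a term free of parameters. The form $\Theta$ can be computed without knowing the selection.

*Claim. If $\Theta=0$, then $\Phi_j(t,\alpha,\beta)=f(j,a)\pm f(j,b)$ for common symbols $a,b$. These symbols and the sign can be computed without knowing the selection.*

If $\alpha=\beta$, the expression is $f(j,t)$. Every share involves a parameter, so $t$ is common.

Suppose $\alpha\ne\beta$. Then $\Theta=0$ forces $\alpha$ and $\beta$ to belong to $j$ and to lie on the same cycle. If $t$ is a share, it must also belong to $j$. The expression is therefore $f(j,t)$ minus the labels on the path from $\alpha$ to $\beta$. This path is nonempty and is not the whole cycle.

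In this formal sum of symbols, the three shares of each wire must have equal coefficients. Only $t$ can have a positive coefficient, so the common coefficient is $0$ or $-1$.

- On a nine-cycle, coefficient $-1$ would force the path to have seven or eight edges. Some wire would then have exactly two shares on the path. One of these has coefficient $-1$, while the third share has a nonnegative coefficient, which is impossible. So all shares cancel, and the expression is $0$. Take $a=b=o$.
- On a four-cycle, if all shares cancel, at most the terms $t$ and $-y_\tau$ remain, and any remaining term is a common symbol. Otherwise the path consists of the three shares of $p_\tau$, the symbol $t$ is common, and the expression is $f(j,t)+f(j,y_\tau)$.

This proves the claim.

**Step 4: The tables.** Order the parameters. If $\Theta\ne0$, let $\sigma_j(t,\alpha,\beta)$ be the sign of its last nonzero coefficient. If $\Theta=0$, let it be the sign of $a\pm b$ under the ordering
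$$0=o<y_0<y_1<\dots<y_Q .$$
The target is $(y_0,\alpha,\alpha)$ for a fixed node $\alpha$.

Choose $\varepsilon$ so small that $|f(j,y_\tau)-\tau|<1/4$ for all $j$ and $\tau$. Note that $f(j,y_0)=\varepsilon>0$. Then choose the parameters to be positive integers that increase sufficiently fast. The model is now faithful, which proves (a).

**Step 5: Decoding.** Consider any weak model, and put $g(j,t)=f_1(j,t)-f_1(j,o)$. Since $\sigma_j(o,\alpha,\alpha)=0$ for every node $\alpha$, we have
$$\Phi_j(t,\alpha,\beta)=g(j,t)+f_2(j,\alpha)-f_2(j,\beta).$$
Also $\sigma_j(\text{label},\text{tail},\text{head})=0$ for every edge coming from circuit $j$. So $g(j,\cdot)$ sums to zero around each cycle of that circuit.

Assign to each wire the sum of $g(j,\cdot)$ over its shares. This solves circuit $j$. Hence $g(j,y_\tau)=y_\tau(x_0^{(j)},x^{(j)})$ for some $x^{(j)}\in U_j\cap\mathbb F^\nu$ and $x_0^{(j)}\in\mathbb F$. The target gives $x_1^{(j)}\ne0$, so these vectors form a selection.

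If $f_1$ has rank at most $\kappa$ on $\nu+1$ of the symbols $y_1,\dots,y_Q$, then $g$ has rank at most $\kappa+1$ on them. The selection then has dimension at most $\kappa+1$.

Finally, put $W=|T_1|+|T_2|$ and replace each of $y_1,\dots,y_Q$ by $W$ copies. Let $q\ge QW$ be the new size of $T_1$, and repeat nodes so that $T_2$ and $T_3$ also have size $q$. This preserves (a). A set of at least $\gamma q\ge(\nu+2)W$ symbols contains copies of at least $\nu+1$ distinct symbols among $y_1,\dots,y_Q$. Keep one copy of every original symbol, including these copies and the target. The preceding argument then gives (b). ∎

We now come to the main lemma.

**Lemma 2.5.** *A randomized polynomial-time algorithm, given $K$ and a table system with alphabets $[q]$, outputs a generalized sign pattern matrix $S$ and a positive integer $d$ such that:*

*(a) A faithful model over $\mathbb F$ with ranks $r_1,r_2,r_3$ gives a matrix over $\mathbb F$ of rank at most $(r_1+r_2+r_3)d$ with the zeros of $S$. If $\mathbb F\subseteq\mathbb R$, this matrix also has the signs of $S$.*

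*(b) With probability at least $19/20$, the following holds for all $\mathbb F$ and all integers $0\le\kappa\le K$. If $\mathsf{suprank}_{\mathbb F}(S)\le\kappa d$, then some weak model over $\mathbb F$ has $f_1$ of rank at most $\kappa$ on a set of at least $\gamma q$ symbols.*

**Proof.** Put $\lambda=20q^3KJ/\gamma$, $m=\lambda^2$ and $d=\lambda^3$. Take three disjoint groups of $d$ *positions*. A *triple* $I=(i_1,i_2,i_3)$ has one position from each group. An *assignment* $u$ gives every position a symbol in $[q]$.

The columns of $S$ are the pairs $(I,j)$. The sign of this column under $u$ is $\sigma_j(u(i_1),u(i_2),u(i_3))$. The rows of $S$ are polynomially many independent uniform assignments; their number is fixed in Step 1.

For (a), use the entries $\sum_s f_s(j,u(i_s))$. Each position in group $s$ contributes a matrix of rank at most $r_s$.

For (b), factor a realization of rank at most $\kappa d$. The columns become vectors $c_{I,j}\in\mathbb F^{\kappa d}$, and the rows become linear functionals.

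**Step 1: Most assignments are valid.** Call $u$ *valid* if no column with nonzero sign under $u$ lies in the span of the columns with sign zero under $u$. Every row of $S$ is valid.

The set of invalid assignments depends only on the ranks of the subsets of the $d^3J$ column vectors, which we may regard as lying in $\mathbb C^{Kd}$. Choose the number of rows by Lemma 2.1, with $\delta=1/\lambda$. Then, with probability at least $19/20$, for every realization under consideration less than a $1/\lambda$ fraction of all assignments are invalid. Assume this from now on.

**Step 2: A random experiment.** Make the following choices independently: a uniform assignment $u$, a uniform ordering of each group, and uniform numbers $n_1,n_2,n_3\in\{m,\dots,d\}$. In group $s$:

- label the first $m-1$ positions by the nonzero residues modulo $m$;
- call the positions in places $m,\dots,n_s-1$ the *background*;
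- let $i_s$ be the position in place $n_s$.

Put $I=(i_1,i_2,i_3)$.

An *inner triple* consists of three labelled positions whose labels sum to zero. For an unlabelled position $i$, the *triples of $i$* are the $m-1$ triples formed by $i$ and two positions with opposite labels in the other groups.

Let $L_i$ be the span of all columns on the triples of $i$, so $\dim L_i\le mJ$. Let $C_i(t)\subseteq L_i$ be the span of those columns that have sign zero when $i$ gets symbol $t$ and the labelled positions follow $u$. Define
$$C=\operatorname{span}\{\text{columns on inner triples with sign zero under }u\}+\sum_{i\text{ in the background}}C_i(u(i)),$$
$$M_s=C+\sum_{s'\ne s}L_{i_{s'}} .$$

We will show that the following four events can occur together.

- **(E1)** Whenever $\sigma_j(t_1,t_2,t_3)=0$, we have $c_{I,j}\in C+\sum_sC_{i_s}(t_s)$.
- **(E2)** For all $s$ and all symbols $t$, we have $C_{i_s}(t)\cap M_s\subseteq C$.
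- **(E3)** The assignment $u^*$, obtained from $u$ by putting the target $t^*$ on $I$, is valid.
- **(E4)** The set $G=\{t:\dim\big((C+C_{i_1}(t))/C\big)\le\kappa\}$ has size at least $\gamma q$.

The spaces in these events do not depend on the symbols that $u$ gives to $I$. Those symbols are uniform and independent of all the other data. We can therefore estimate failure for the actual symbols, and multiply by $q$ or $q^3$ to cover all symbols.

**Step 3: Probability estimates.**

*(E1).* Label $i_1,i_2,i_3$ by $0$, and consider the Latin square of the $m^2$ triples whose labels sum to zero. It consists of $I$, the triples of $i_1,i_2,i_3$, and the inner triples.

Call a triple of this square *essential* if one of its columns with sign zero under $u$ is outside the span of such columns on the other triples. Choosing one such column from each essential triple gives an independent set. So at most $\kappa d$ triples are essential.

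In each group, the labelling is a uniform injection from $\mathbb Z_m$. Its distribution is unchanged by translating the labels. Thus all triples of the square are equally likely to be essential, and $I$ is essential with probability at most $\kappa d/m^2$. Hence (E1) fails with probability at most $q^3K/\lambda$.

*(E2).* Fix $s$ and all choices except $n_s$. The space $L=\sum_{s'\ne s}L_{i_{s'}}$ is now fixed, and has dimension at most $2mJ$. Increasing $n_s$ by one replaces $C$ by $C^+=C+C_{i_s}(u(i_s))$. Along this increasing chain, the intersection with $L$ grows at most $2mJ$ times. At any other step, the modular law gives
$$C^+\cap(C+L)=C+(C^+\cap L)=C .$$
This implies (E2) for the actual symbol. Hence (E2) fails with probability at most
$$3q\cdot\frac{2mJ}{d-m+1}\le\frac{12qJ}{\lambda}.$$

*(E3).* By Step 1, this fails with probability at most $q^3/\lambda$.

The three failure probabilities sum to at most $14q^3KJ/\lambda<\gamma$.

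*(E4).* In the same chain with $s=1$, the increases in dimension sum to at most $\kappa d$. Thus
$$\mathbb E\dim(C^+/C)\le\frac{\kappa d}{d-m+1}\le\kappa+\frac12 .$$
By Markov's inequality, $\dim(C^+/C)\le\kappa$ with probability at least $1/(2\kappa+2)\ge2\gamma$. So $\mathbb E|G|\ge2\gamma q$, and (E4) holds with probability at least $\gamma$.

Therefore some outcome satisfies all four events. Fix it.

**Step 4: Changing the symbols independently.** By (E3), and because $\mathbb F$ is infinite, there is a functional $w$ that vanishes on exactly the columns with sign zero under $u^*$. In particular, $w$ vanishes on $C$ and on each $C_{i_s}(t_s^*)$, while $w(c_{I,j})\ne0$ for all $j$.

By (E2), the restriction of $-w$ to $C_{i_s}(t)$ descends to its image in $\mathbb F^{\kappa d}/M_s$. Extend it to this whole quotient. We obtain a functional $\Delta_s(t)$ such that
$$\Delta_s(t)=0\text{ on }M_s,\qquad w+\Delta_s(t)=0\text{ on }C_{i_s}(t).$$
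We take $\Delta_s(t_s^*)=0$.

For $t\in G$, the image of $C_{i_1}(t)$ has dimension at most $\kappa$. A generic linear map $\pi:\mathbb F^{\kappa d}/M_1\to\mathbb F^\kappa$ is injective on each of these finitely many images. So for every $t\in G$ we can choose $\Delta_1(t)$ to factor through $\pi$.

For any symbols $t_1,t_2,t_3$, consider $w+\sum_s\Delta_s(t_s)$. It vanishes on $C$. It also vanishes on each $C_{i_s}(t_s)$, because the two other corrections vanish on $L_{i_s}$. By (E1), it vanishes on $c_{I,j}$ whenever $\sigma_j(t_1,t_2,t_3)=0$. At the target it equals $w$. Therefore
$$f_1(j,t)=\Delta_1(t)(c_{I,j}),\qquad f_2(j,t)=(w+\Delta_2(t))(c_{I,j}),\qquad f_3(j,t)=\Delta_3(t)(c_{I,j})$$
is a weak model. On $G$, the matrix $f_1$ factors through $\mathbb F^\kappa$. ∎

**Proof of Theorem 1.3.** Apply Lemmas 2.3, 2.4 and 2.5 with $K=n$, and write $\rho=\rho_{\mathbb F}(\mathcal A)$. Their parts (a) give rank at most $((\rho+2)+2+2)d$, with the correct signs over $\mathbb R$.

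With probability at least $9/10$, both randomized parts (b) hold. Suppose then that $\mathsf{suprank}_{\mathbb F}(S)\le(\rho-1)d$. Lemmas 2.5 and 2.4, with $\kappa=\rho-1$, give a selection of dimension at most $\rho$. This contradicts Lemma 2.3. ∎

### 2.3 Proof of Theorem 1.2 and of hardness in Theorem 1.1

**Lemma 2.6.** *Given $K$ and a system of integer polynomial equations, one can compute in polynomial time an affine space $\mathcal A$ with $\rho_{\mathbb C}(\mathcal A)=1$ if the system has a complex solution, and $\rho_{\mathbb C}(\mathcal A)>K$ otherwise.*

**Proof.** By adding variables, we may assume that the system is a nonempty list of *gates* $x_c=p(x_a,x_b)$ on variables $x_1,\dots,x_n$. Here $a,b,c$ are distinct, and $p$ is one of $1$, $z_1$, $z_1+z_2$, $z_1z_2$.

For a gate $g$, let $R_g(t;z_1,z_2)$ have degree at most $2$ in $t$ and take the values $z_1,z_2,p(z_1,z_2)$ at $t=a,b,c$. Put
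$$P_g=R_g(t;z_1,z_2)+(t-a)(t-b)(t-c)\,z_3,\qquad E=4nK^2 .$$

For each $g$ and each monomial $z^\alpha$ of degree at most $2E$, introduce an unknown polynomial $\Lambda_g(z^\alpha)\in\mathbb C[t]$ of degree at most $n\alpha_3$. Extend $\Lambda_g$ linearly over $\mathbb C(t)$. Impose the linear conditions
$$\Lambda_g(1)=1,\qquad \Lambda_g(P_g^e)\text{ is independent of }g\quad(0\le e<2K).$$

Let $H_g(t)=(\Lambda_g(z^{\alpha+\beta}))_{|\alpha|,|\beta|\le E}$. The space $\mathcal A$ consists of the matrices whose diagonal blocks are $H_g(\tau)$, for all $g$ and all integers $0\le\tau\le2nE(K+1)$, for some solution $(\Lambda_g)$. All other entries are free. Gaussian elimination gives equations for $\mathcal A$. If the conditions are inconsistent, output instead the space containing only the identity matrix of size $K+1$.

Suppose $x$ solves the gates. Let $P(t)$ have degree less than $n$ and satisfy $P(i)=x_i$. For each gate, $P=P_g(t;x_a,x_b,Q_g(t))$ for a polynomial $Q_g$ of degree less than $n$. Let $\Lambda_g$ be evaluation at $(x_a,x_b,Q_g(t))$. The conditions hold, and each block has the form $vv^{\mathsf T}$. Concatenating the vectors $v$ gives a matrix of rank one in $\mathcal A$.

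Conversely, suppose $\mathcal A$ contains a matrix of rank at most $K$.

**Step 1: Finite algebras.** Each $(K+1)$-minor of $H_g(t)$ has degree at most $2nE(K+1)$ and vanishes at all the chosen $\tau$. So $H_g$ has rank at most $K$ over $\mathbb C(t)$.

Among its truncations at degrees $E-K,\dots,E$, two consecutive ones have equal rank. Theorem 2.2 gives a functional on $\mathbb C(t)[z_1,z_2,z_3]$ that agrees with $\Lambda_g$ through degree $E$. From now on $\Lambda_g$ denotes this functional.

Let $A_g$ be the quotient by the ideal in Theorem 2.2. It has dimension at most $K$, and hence a basis $\mathcal B$ of monomials of degree less than $K$. A polynomial $f$ is zero in $A_g$ exactly when $v(f)=(\Lambda_g(fb))_{b\in\mathcal B}$ is zero.

**Step 2: Integrality.** For $0\le e\le nK^2$, the entries of $v(z_1^e)$ are polynomials of degree less than $nK$. These vectors lie in a complex vector space of dimension at most $nK^2$, so they are dependent over $\mathbb C$. Thus $z_1\in A_g$ is algebraic over $\mathbb C$. The same holds for $z_2$.

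Next let $r\le K$ be the degree of the minimal polynomial of $z_3\in A_g$. Then $v(1),\dots,v(z_3^{r-1})$ form a basis of the $\mathbb C(t)$-span of all the $v(z_3^e)$. Restrict to $r$ coordinates on which they remain independent. Their determinant has degree at most $2nK^2$.

For $e\le E-K$, let $N_e\subseteq\mathbb C[t]^r$ be the $\mathbb C[t]$-module generated by the restricted vectors $v(1),\dots,v(z_3^e)$. The quotient $\mathbb C[t]^r/N_{r-1}$ has complex dimension at most $2nK^2$. So $N_e=N_{e-1}$ for some $e\le r+2nK^2\le E-K$. This gives a monic equation for $z_3$ over $\mathbb C[t]$.

**Step 3: A solution.** The sequence $(\Lambda_g(P_g^e))_{e\ge0}$ satisfies the recurrence given by the characteristic polynomial $\chi_g$ of multiplication by $P_g$ on $A_g$. These recurrences have order at most $K$, and the sequences share their first $2K$ terms. So the sequences are all equal.

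The common sequence is nonzero, so the polynomials $\chi_g$ have a common root $\lambda\in\overline{\mathbb C(t)}$. For each $g$, the element $P_g-\lambda$ is a nonunit of $A_g\otimes\overline{\mathbb C(t)}$. Hence some $\mathbb C(t)$-algebra homomorphism $A_g\to\overline{\mathbb C(t)}$ sends $P_g$ to $\lambda$.

Let $\mathcal O$ be the integral closure of $\mathbb C[t]$ in $\overline{\mathbb C(t)}$. By Step 2, for each gate we have
$$\lambda=R_g(t;\zeta_1,\zeta_2)+(t-a)(t-b)(t-c)\zeta_3$$
with $\zeta_1,\zeta_2\in\mathbb C$ and $\zeta_3\in\mathcal O$. In particular $\lambda\in\mathcal O$.

By lying over, evaluation at $t=i$ extends to a homomorphism $\operatorname{ev}_i:\mathcal O\to\mathbb C$. Put $x_i=\operatorname{ev}_i(\lambda)$. The displayed identity gives $(x_a,x_b,x_c)=(\zeta_1,\zeta_2,p(\zeta_1,\zeta_2))$. So $x$ satisfies every gate. ∎

**Proof of Theorem 1.2 and of hardness for support rank.** The exact problems are existential statements about real numbers, so all the gap problems lie in $\exists\mathbb R$. In the reductions below, $\ell\ge2$ is the length of the input. The output has $N\le\ell^{O(1)}$, so $N^c\le\ell$ for a suitable constant $c>0$.

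For factors below $2$, start from a system of quadratic equations over $\mathbb R$, whose solvability is $\exists\mathbb R$-complete. Take a symmetric matrix $X$ with $X_{00}=1$, and linearize the equations by writing $X_{0i}$ for $x_i$ and $X_{ij}$ for $x_ix_j$. If the linear equations are inconsistent, output a fixed no-instance. Otherwise they have a real solution of rank one exactly when the original system is solvable.

Let $\mathcal A$ consist of the block diagonal matrices with $k=13\ell$ equal blocks, each such a solution $X$. Apply Theorem 1.3. In the yes case, $\mathsf{minrank}(S)\le(k+6)d$. In the no case, with probability at least $9/10$, $\mathsf{suprank}_{\mathbb R}(S)>(2k-1)d$. The ratio is at least $2-1/\ell$, which exceeds any given constant $\alpha<2$ after padding the input.

For large factors, apply Lemma 2.6 with $K=16\ell$, followed by Theorem 1.3. If the system has a complex solution, the real part of a rank-one matrix in $\mathcal A$ shows that $\rho_{\mathbb R}(\mathcal A)\le2$. Hence $\mathsf{minrank}(S)\le8d$. Otherwise $\rho_{\mathbb R}(\mathcal A)>K$, and with probability at least $9/10$,
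$$\mathsf{suprank}_{\mathbb R}(S)>16\ell d\ge2N^c\cdot8d .$$

Since $\mathsf{suprank}_{\mathbb R}\le\mathsf{minrank}$, both reductions apply to both parameters. ∎

**Proof of hardness for graphs.** Replace each row and each column of $S$ by a class of $2N+1$ vertices. Join a row class completely to a column class when the corresponding entry is nonzero, and add no other edges. We claim that this graph $G$ has $\mathsf{mr}(G)=2\,\mathsf{suprank}_{\mathbb R}(S)$.

For the upper bound, take an optimal realization $A$ and repeat rows and columns of $\left(\begin{smallmatrix}0&A\\A^{\mathsf T}&0\end{smallmatrix}\right)$.

For the lower bound, an optimal matrix for $G$ has rank at most $2N$. Each class induces a diagonal submatrix, so it contains a vertex whose diagonal entry is zero. Choosing one such vertex from each class gives a submatrix $\left(\begin{smallmatrix}0&A\\A^{\mathsf T}&0\end{smallmatrix}\right)$ in which $A$ has the zeros of $S$.

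Both hardness results therefore transfer to graphs, after decreasing $c$. ∎

### 2.4 Proof of Theorem 1.4

Stretchability of uniform pseudoline arrangements is $\exists\mathbb R$-complete [Mn, Sho]. Such an arrangement is stretchable exactly when the sign vectors of its two-dimensional cells form a matrix of minimum rank at most $3$ [BK].

Transpose this matrix, and close it under negation of rows and of columns. Call the result $S_0$; its minimum rank is unchanged. Three pseudolines form seven regions, so we may assume that the columns of $S_0$ show all eight sign patterns on rows $1,2,3$.

We define a sign pattern matrix $S$ with two kinds of rows. An *ordinary row* is a tuple $(r_1,\dots,r_k)$ of rows of $S_0$. An *anchor* is a pair $(i,a)\in[k]\times[3]$, and we say it lies in block $i$.

A column is a triple $(i,c,\tau)$, where $i\in[k]$, $c$ is a column of $S_0$, and $\tau$ assigns a sign to each anchor outside block $i$. Its entries are:

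- $S_0(r_i,c)$ on the ordinary row $(r_1,\dots,r_k)$;
- $S_0(a,c)$ on the anchor $(i,a)$;
- the signs $\tau$ on the other anchors.

For fixed $k$, this matrix has polynomial size.

Suppose $S_0$ has a realization in $\mathbb R^3$. The vectors of rows $1,2,3$ are independent, since all eight patterns occur on them. Work in $(\mathbb R^3)^k$. Represent an ordinary row by concatenation, and put the vector of each anchor in its own block. For the column $(i,c,\tau)$, put the vector of $c$ in block $i$. In the other blocks put sufficiently small vectors that have the signs $\tau$ on the anchors. This shows $\mathsf{minrank}(S)\le3k$.

Now suppose $\mathsf{minrank}(S_0)>3$. Take a realization of $S$, with rows as vectors in $\mathbb R^D$ and columns as functionals. The columns show every sign pattern on the $3k$ anchors, so the anchors are independent. Let $Y$ be their span, and let $Y_i$ be the span of the anchors in block $i$.

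A finite set that meets every open orthant has the origin in its convex hull. So for each $i$ and $c$, some convex combination $\varphi_{i,c}$ of the columns $(i,c,\tau)$ vanishes on all anchors outside block $i$. On each ordinary row it still has sign $S_0(r_i,c)$.

Since $\dim Y_i=3$, there is a row $r_i$ of $S_0$ whose signs are not attained by the functionals $(\varphi_{i,c})_c$ at any vector of $Y_i$. By Gordan's theorem of the alternative, there are weights $\lambda_c\ge0$, not all zero, such that
$$z_i=\sum_c\lambda_cS_0(r_i,c)\,\varphi_{i,c}$$
vanishes on $Y_i$. It therefore vanishes on all of $Y$.

On the ordinary rows $(\pm r_1,\dots,\pm r_k)$, the functionals $z_1,\dots,z_k$ take all $2^k$ sign patterns. So they are independent, and $D\ge\dim Y+k=4k$. ∎

## 3 A factor-2 approximation from the Nullstellensatz

It remains to prove the upper bound in Theorem 1.1. It follows from an elementary observation.

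**Lemma 3.1.** $\mathsf{suprank}_{\mathbb C}(S)\le\mathsf{suprank}_{\mathbb R}(S)\le2\,\mathsf{suprank}_{\mathbb C}(S)$.

**Proof.** The first inequality is immediate. Let $A$ be a complex matrix with the zeros of $S$. For all but finitely many $\omega$ on the unit circle, the real part of $\omega A$ has the same zeros. Its rank is at most $2\operatorname{rank}A$. ∎

**Proof of Theorem 1.1.** Membership in $\exists\mathbb R$ is immediate, and hardness was proved in Section 2.3.

Let $\alpha\ge2$. By Lemma 3.1, deciding whether $\mathsf{suprank}_{\mathbb C}(S)\le r$ distinguishes $\mathsf{suprank}_{\mathbb R}(S)\le r$ from $\mathsf{suprank}_{\mathbb R}(S)>\alpha r$. This is an instance of $\mathsf{HN}$. Indeed, we may assume $r\le N$. Write $A=UV$ with inner dimension $r$, impose $A_{ij}=0$ at the zeros of $S$, and impose $A_{ij}w_{ij}=1$ elsewhere, with new variables $w_{ij}$.

For graphs, use the same argument with complex symmetric matrices and no condition on the diagonal. ∎

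## 4 Open problems

1. Is it $\exists\mathbb R$-hard to approximate $\mathsf{minrank}$ of a generalized sign pattern matrix within a factor of $2$? A reduction would have to exclude complex matrices of the target rank whose real parts have the right signs.
2. Can the gap in Theorem 1.4 be raised to $2-\varepsilon$? Lemma 2.5 depends on exact zeros.
3. Can Theorem 1.3 be derandomized, or extended to positive characteristic?
4. How large can the exponent $c$ be? We have not optimized it.
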